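# Hubs and a Four-Thirds Law for Local Label Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Local label embeddings, introduced by Bhatia et al. for extreme multi-label learning, represent each label vector in $d$ dimensions and fit only its inner products with its $k$ nearest neighbours. They were motivated by the observation that this local error can be small when the label matrix is far from low rank. We ask how fast the local error must decay with $d$.

For every fixed $k\ge192$, the worst-case mean squared error is $\Theta(d^{-4/3})$, with no dependence on the number of points or labels. Linear embeddings achieve only $\Theta(d^{-1})$. The exponent $4/3$ is caused by hubs, the points that appear in many neighbour lists. If no point appears in more than $\Delta$ lists, the rate is $\Theta(\min\{\Delta d^{-2},d^{-4/3}\})$ for all $\Delta$ above a constant. The lower bounds hold for true nearest neighbour graphs of label vectors with at most 13 labels each.

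When degrees are bounded, every local minimum of the non-convex objective attains the rate $d^{-2}$. The same argument shows that a correlation matrix with least eigenvalue at least $\delta$, observed on a graph of degree less than $m$, has an exact positive semidefinite completion of rank $O(m^2/\delta)$. This is optimal for $m\ge23$ and $\delta\le1/m$.

## 1 Introduction

This paper determines how well nearest neighbour inner products can be preserved in a given number of dimensions, when nothing is assumed about the rank of the data.

In extreme multi-label learning, each of $n$ training points has a label vector $y_i\in\{0,1\}^L$, where $L$ may be in the millions. Classical embedding methods compress these vectors linearly [2, 3]. Bhatia et al. [1] observed that rare labels make the matrix $Y=[y_1,\dots,y_n]$ far from low rank. Their classifier X1, later named SLEEC, instead chooses $Z\in\mathbb R^{d\times n}$ to minimize

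$$f(Z)=\|P_\Omega(Y^\top Y)-P_\Omega(Z^\top Z)\|_F^2, \tag{1}$$

where $P_\Omega$ keeps the entries on the $k$-nearest neighbour graph $\Omega$. They show empirically that (1) can be made small, and they bound the excess risk over the best embedding of rank $d$. They do not bound the error of that best embedding.

Two general bounds are available. A random projection [4] has mean squared error $O(1/d)$. Rank reduction for semidefinite programs [9, 10] gives zero error once $d\ge\sqrt{2nk}$, and the error is also zero once $d$ exceeds the treewidth of $\Omega$ [11]. Both thresholds can grow with $n$. We know of no published bound on (1) that is independent of $n$ and improves on $O(1/d)$.

Earlier work gives reasons to doubt that an improvement exists. Random projection is essentially optimal when all inner products must be preserved [5]. Local embeddings were studied by Abraham, Bartal and Neiman [6]. Schechtman and Shraibman [7] showed that preserving a few distances per point with small distortion can be as hard as preserving all of them, and Jain and Tu [8] recently returned to the version in which the pairs form a graph of bounded degree. These three papers measure the worst relative error in a distance. The objective (1) measures the average squared error in an inner product, and it behaves differently.

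For fixed $k$, we show that root mean squared error $\varepsilon$ needs $\Theta(\varepsilon^{-3/2})$ dimensions in the worst case, compared with $\Theta(\varepsilon^{-2})$ for linear maps. Without hubs, it needs $\Theta(\varepsilon^{-1})$. Hubs are a familiar feature of high dimensional neighbour graphs [16], and we determine the whole trade-off between their degree and the error.

Our upper bounds test a local minimum against a random direction built from the unconstrained solution. This idea is due to Montanari [14] and Mei, Misiakiewicz, Montanari and Oliveira [15], which is the closest work in technique. They prove an $O(1/d)$ optimality gap for linear objectives over products of spheres and of Stiefel manifolds. We use directions that are orthogonal to entire neighbourhoods, and we add a separate repair for hubs. Existing analyses of local minima in matrix completion, such as [12, 13], sample the entries at random. Here the pattern is arbitrary.

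The paper makes three contributions. First, it bounds the value of (1) at every local minimum in terms of the degrees of $\Omega$, and deduces a sharp rank bound for exact completion. Second, it constructs embeddings with error $O(kd^{-4/3})$ for every neighbour graph. Third, it constructs sparse label sets on which these rates are optimal in $d$ and $\Delta$.

## 2 Method

Let $y_1,\dots,y_n$ be real vectors and let $G=Y^\top Y$. We write $d$ for the embedding dimension, which is $\widehat L$ in [1]. The residuals of $Z=[z_1,\dots,z_n]$ are $r_{ij}=\langle z_i,z_j\rangle-G_{ij}$, so that $f(Z)=\sum_{(i,j)\in\Omega}r_{ij}^2$.

A *$(k,\Delta)$-pattern* is a set $\Omega\subseteq[n]^2$ that contains the diagonal and has at most $k$ pairs in each row and at most $\Delta$ in each column. Here $k\le\Delta\le\infty$. Let $\mathcal N_i=\{j:(i,j)\in\Omega\}$. The pattern is a *$k$-NN graph* of $Y$ if each $\mathcal N_i$ indexes $k$ largest entries of row $i$ of $G$, with ties broken in any way. This is the selection rule of [1]. For binary vectors $G_{ii}$ is a largest entry of its row, so the rule is consistent with including the diagonal.

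The *degree* $m_i$ is the number of $j$, including $i$, with $(i,j)\in\Omega$ or $(j,i)\in\Omega$. Put $m=\max_i m_i$. Then $\sum_i m_i\le2nk$ and $m\le2\Delta$. The quantity of interest is the normalized mean squared error

$$\operatorname{err}_d(Y,\Omega)=\frac{\min_{Z\in\mathbb R^{d\times n}}f(Z)}{nk\,\max_i\|y_i\|^4}.$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Section 2.1 treats patterns of small degree, and Section 2.2 removes this restriction.

### 2.1 Embeddings without Hubs

**Optimization**: The objective (1) is non-convex, so it is useful to have a guarantee that does not require a global minimum. Call $Z$ *second-order critical* if the gradient vanishes there and the Hessian is positive semidefinite. Every local minimum has this property.

Suppose that each $z_i$ moves orthogonally to itself and to its neighbours. Then no residual on $\Omega$ changes to first order. This restriction removes only $m_i$ of the $d$ directions at point $i$. The remaining directions can imitate, to second order, a step towards $G$, with relative error $O(m/d)$. A point with large residuals therefore cannot be a local minimum.

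**Approximation Error Analysis**: The following theorem makes this precise.

**Theorem 1.** *Let $d\ge2m$ and put $b_{ij}=2\min\{m_i,m_j\}\,|G_{ij}|/d$.*

*(a) Every second-order critical point $Z\in\mathbb R^{d\times n}$ of (1) satisfies*
$$f(Z)\le\sum_{(i,j)\in\Omega}b_{ij}^2\le\frac{4m^2}{d^2}\,\|P_\Omega(G)\|_F^2 .$$

*(b) Some $Z\in\mathbb R^{d\times n}$ satisfies $|r_{ij}|\le b_{ij}$ for all $(i,j)\in\Omega$.*

The results of this section are proved in Appendix A. Part (b) preserves every observed inner product, however small, to relative error $2m/d$. A little slack in the spectrum removes the error altogether.

**Corollary 2.** *If $G_{ii}\le1$ for all $i$ and $G\succeq\delta I$ with $\delta>0$, then $f(Z)=0$ for some $Z$ of dimension at most $6m^2/\delta$.*

For example, suppose that each point has at most $s$ labels, one of which occurs nowhere else. Then $Y$ has rank $n$. But $G\succeq I$, so (1) vanishes in dimension $6m^2s$. The rarest labels obstruct a low-rank factorization of $Y$, yet they guarantee an exact local embedding.

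### 2.2 Scaling to Graphs with Hubs

A point with more than $d$ neighbours may have no direction orthogonal to all of them. However, points of high degree are few, and the squared norm of each appears in (1) only once. We therefore let a hub take on a sizeable error in its own norm, by giving it a private direction. Its neighbours use that direction to correct their inner products with it.

To see where the exponent comes from, let $k$ be constant and call a point a hub if its degree exceeds $D$. The other points contribute mean squared error about $D/d^2$, as in Theorem 1. Private directions of squared length $\eta$ for the $O(n/D)$ hubs contribute $\eta^2/D$. Correcting a residual of size $d^{-1/2}$ changes a neighbour's squared norm by $1/(d\eta)$, which contributes $1/(d\eta)^2$. All three terms equal $d^{-4/3}$ when $D=d^{2/3}$ and $\eta=d^{-1/3}$.

> **Algorithm 1: Embedding with hub repair**
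>
> **Require:** vectors with $\|y_i\|\le1$, pattern $\Omega$, integer $d$.
>
> 1. Set $D=d^{2/3}$, $\eta=\sqrt{k/D}$, $H=\{i:m_i>D\}$ and $\Omega_1=\{(i,h)\in\Omega:i\notin H,\ h\in H\}$.
> 2. Take any second-order critical point $Z\in\mathbb R^{d\times n}$ of
> $$\Phi(Z)=\sum_{(i,j)\in\Omega\setminus\Omega_1}r_{ij}^2+D\sum_{(i,h)\in\Omega_1}m_i\,r_{ih}^4. \tag{2}$$
> 3. In $\mathbb R^H$, set $w_h=\sqrt\eta\,e_h$ for $h\in H$, and $w_i=-\eta^{-1/2}\sum_{h:(i,h)\in\Omega_1}r_{ih}e_h$ for $i\notin H$.
> 4. Draw $A\in\mathbb R^{d\times H}$ with independent $N(0,1/d)$ entries.
>
> **Output:** the vectors $(z_i,Aw_i)\in\mathbb R^{2d}$.

Random projection, Algorithm 1 and Theorem 1 give, respectively, the three terms of our main upper bound.

**Theorem 3.** *For all vectors $Y$, every $(k,\Delta)$-pattern $\Omega$ and every $d\ge1$,*
$$\operatorname{err}_d(Y,\Omega)\lesssim\min\Big\{\frac1d,\ \frac{k}{d^{4/3}},\ \frac{k\Delta}{d^2}\Big\}.$$

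For very sparse labels, hubs can also be avoided when the graph is formed.

**Proposition 4.** *If $k\le n$ and each $y_i$ is binary with at most $s$ ones, then $Y$ has a $k$-NN graph that is a $(k,2^sk)$-pattern.*

## 3 Worst-case Data Sets

We now show that the rates of Section 2 are attained by label data. The proofs are in Appendix B.

**Data sets**: We start with about $4d$ orthonormal vectors, which cannot be represented well in $\mathbb R^d$. Each vector is replaced by many copies tied together along expanders, as in the degree reduction of Papadimitriou and Yannakakis [17]. Orthogonality is tested between ordinary copies, and also between ordinary copies and hubs. A signed sum of three such tests cancels the first-order effect of moving the ordinary copies. Extra labels then make the tested pairs into nearest neighbours.

**Theorem 5.** *Let $d\ge1$, $k\ge192$ and $\Delta\ge2^{14}k$. There are $n\lesssim d^2+k$ binary vectors with at most 13 ones each, and a $k$-NN graph $\Omega$ of them that is a $(k,\Delta)$-pattern, such that*
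$$\operatorname{err}_d(Y,\Omega)\gtrsim\min\Big\{\frac1d,\ \frac{k^{2/3}}{d^{4/3}},\ \frac{k\Delta}{d^2}\Big\}.$$
*On the same data, every linear embedding $Z=AY$ in $d$ dimensions has $f(Z)/(nk)\gtrsim1/d$.*

**Results for approximate embeddings**: For fixed $k\ge192$ and $\Delta\ge2^{14}k$, Theorems 3 and 5 give the following worst-case orders.

| Embedding | In-degree | Mean squared error | Dimension for RMS error $\varepsilon$ |
|---|---|---|---|
| Best linear map | any $\Delta$ | $d^{-1}$ | $\varepsilon^{-2}$ |
| Minimizer of (1) | unrestricted | $d^{-4/3}$ | $\varepsilon^{-3/2}$ |
| Minimizer of (1) | at most $\Delta$ | $\min\{\Delta d^{-2},d^{-4/3}\}$ | $\min\{\sqrt\Delta/\varepsilon,\ \varepsilon^{-3/2}\}$ |

The hard data sets have $O(d^2)$ points. So the rate $d^{-4/3}$ persists until $d$ is within a constant factor of $\sqrt{2nk}$, where the error becomes zero.

**Results for exact embeddings**: The same construction shows that Corollary 2 is sharp in both parameters.

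**Theorem 6.** *Let $m\ge23$ and $0<\delta\le1/m$. There are a matrix $G\succeq\delta I$ with unit diagonal and a pattern with degrees at most $m$ for which $f(Z)=0$ requires dimension $\gtrsim m^2/\delta$.*

**Effect of ties**: By Proposition 4, the graphs of Theorem 5 with large hubs must rely on ties. For fixed $k$, changing only the tie-breaking rule on these data lowers the error from order $d^{-4/3}$ to $O(d^{-2})$. If the number of labels per point is unrestricted, ties play no role. The bound for $\Delta=\infty$ then holds on a data set for all of its $k$-NN graphs (Remark 12).

**Limitations**: Theorems 3 and 5 match in all three parameters when $\Delta\le(d^2/k)^{1/3}$ or $k\ge\sqrt d$. Elsewhere they differ by a factor of order at most $k^{1/3}$, which we have not removed. The constants in these two theorems are large. Our results concern the embedding stage (1). They do not bound the error of the regressors or the precision of the final classifier, and we do not claim that the solver used in [1] reaches a second-order critical point.

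## Appendix A: Approximation Error Analysis

We first prove one inequality for general convex losses. Fix any $H\subseteq[n]$. Put $t_i=m_i$ for $i\notin H$ and $t_i=k$ for $i\in H$, and let $\Omega_H=\{(i,j)\in\Omega:j\in H,\ j\ne i\}$.

**Lemma 7** (Second-order inequality). *Suppose that $t_i\le d/2$ for all $i$. Let each $\phi_{ij}$ be convex and $C^2$, and let $Z$ be a second-order critical point of $\sum_\Omega\phi_{ij}(r_{ij})$. There are numbers $\beta_{ij}$ with $|\beta_{ij}|\le2\min\{t_i,t_j\}/d$ such that*

$$\sum_{\Omega}\phi_{ij}'(r_{ij})\,(r_{ij}-\beta_{ij}G_{ij})\le\frac2d\sum_{\Omega_H}\phi_{ij}''(r_{ij})\,G_{jj}\|z_i\|^2. \tag{3}$$

*Proof.* All derivatives of $\phi_{ij}$ are evaluated at $r_{ij}$. The first derivative of the loss in the direction $Z$ vanishes, so

$$\sum_\Omega\phi_{ij}'\,(G_{ij}+r_{ij})=0. \tag{4}$$

The second derivative in any direction $[u_1,\dots,u_n]$ is nonnegative, so

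$$\sum_\Omega\Big[2\phi_{ij}'\langle u_i,u_j\rangle+\phi_{ij}''\big(\langle u_i,z_j\rangle+\langle z_i,u_j\rangle\big)^2\Big]\ge0. \tag{5}$$

Choose an orthogonal projector $P_i$ of rank exactly $t_i$ whose range contains $z_j$ for all $j\in\mathcal N_i$. For $i\notin H$, require also that it contain $z_j$ whenever $(j,i)\in\Omega$. Define

$$B_i=\frac{d}{d-t_i}(I-P_i),\qquad u_i=\xi_iB_ig,$$

where $\xi\sim N(0,G)$ and $g\sim N(0,I_d/d)$ are independent. Then

$$\mathbb E\langle u_i,u_j\rangle=G_{ij}\frac{\operatorname{tr}(B_iB_j)}d=G_{ij}(1+\beta_{ij}),\qquad \beta_{ij}=\frac{d\operatorname{tr}(P_iP_j)-t_it_j}{(d-t_i)(d-t_j)}.$$

Suppose that $t_i\le t_j$. Since $0\le\operatorname{tr}(P_iP_j)\le t_i$ and $t_j\le d-t_j$, we get $|\beta_{ij}|\le t_i/(d-t_i)\le2t_i/d$.

For $(i,j)\in\Omega$ we always have $\langle u_i,z_j\rangle=0$. Also $\langle z_i,u_j\rangle=0$ unless $(i,j)\in\Omega_H$. In that case $\mathbb E\langle z_i,u_j\rangle^2\le4G_{jj}\|z_i\|^2/d$, because $\|B_j\|\le2$. Taking expectations in (5) and substituting (4) gives (3). ∎

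Every loss used below has a minimizer, since its diagonal terms make it coercive.

**Proof of Theorem 1.** Take $H=\emptyset$, so that the right side of (3) is zero and $|\beta_{ij}G_{ij}|\le b_{ij}$.

For (a), take $\phi_{ij}(r)=r^2$. Then $\sum r_{ij}^2\le\sum|r_{ij}|b_{ij}$, and Cauchy–Schwarz gives the claim.

For (b), take $\phi_{ij}(r)=\max\{|r|-b_{ij},0\}^4$ and let $Z$ be a minimizer. A term on the left of (3) is zero if $|r_{ij}|\le b_{ij}$ and strictly positive otherwise. Hence the second case never occurs. ∎

**Proof of Corollary 2.** Apply Theorem 1(b) to $G-\delta I$ with $d=\lceil2m^2/\delta\rceil$. The residuals satisfy $|r_{ij}|\le\delta/m$ on $\Omega$. It remains to append vectors $w_i$ with $\|w_i\|^2=\delta-r_{ii}$ and with $\langle w_i,w_j\rangle=-r_{ij}$ on the off-diagonal pairs.

The simple graph underlying $\Omega$ has maximum degree at most $m-1$. Greedily colour its edges with $2m^2$ colours so that each colour class is an induced matching. For an edge $ij$ of colour $c$, set coordinate $c$ of $w_i$ and of $w_j$ to $\pm\sqrt{|r_{ij}|}$, with product $-r_{ij}$. Adjacent vertices share only the colour of their common edge, so the off-diagonal conditions hold.

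At this stage $\|w_i\|^2\le(m-1)\delta/m\le\delta-r_{ii}$. Properly colour the vertices with $m$ new colours, and make up the deficit of each vertex in the coordinate of its colour. The total dimension is $d+2m^2+m\le6m^2/\delta$. ∎

**Proof of Theorem 3.** Scale so that $\max_i\|y_i\|=1$. If $A$ has $d$ rows and independent $N(0,1/d)$ entries, then $\langle Aw,Aw'\rangle$ has mean $\langle w,w'\rangle$ and

$$\operatorname{Var}\langle Aw,Aw'\rangle=\frac{\|w\|^2\|w'\|^2+\langle w,w'\rangle^2}{d}\le\frac{2\|w\|^2\|w'\|^2}d. \tag{6}$$

Thus $\operatorname{err}_d\le2/d$.

If $d\ge4\Delta$, Theorem 1 gives $\min f\le4kd^{-2}\sum_im_i^2\le16nk^2\Delta/d^2$. If $d<4\Delta$, then $2/d\le8k\Delta/d^2$. This proves the third bound.

For the middle bound, put $\Lambda=nk^2d^{-4/3}$. It suffices to obtain $f\lesssim\Lambda$ in dimension $2d$ when $k\le d^{1/3}$ and $d$ exceeds an absolute constant. The other cases follow from the bound $2/d$ and monotonicity in the dimension. We analyse Algorithm 1 in three steps.

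1. **Step 1** (Weighted fit): the point $Z$ satisfies $\Phi(Z)\lesssim\Lambda$.
2. **Step 2** (Repair): the vectors $(z_i,w_i)$ have objective $\lesssim\Lambda$.
3. **Step 3** (Compression): replacing $w_i$ by $Aw_i$ adds $\lesssim\Lambda$ in expectation.

Write $\Phi=\Phi_0+\Phi_1$ for the two terms of (2). Note that $|H|\le2nk/D$ and $t_i\le\min\{m_i,D\}\le d/2$.

*Step 1.* Apply Lemma 7 to (2). By convexity, $\phi'(r)(r-a)\ge\phi(r)-\phi(a)$. Since $|G_{ij}|\le1$, we obtain

$$\Phi\le\underbrace{\sum_\Omega\phi_{ij}(\beta_{ij})}_{S_1}+\underbrace{\frac{24D}{d}\sum_{\Omega_1}m_ir_{ih}^2\|z_i\|^2}_{S_2}+\underbrace{\frac{4k}d\sum_{i\in H}\|z_i\|^2}_{S_3}.$$

Here $S_3$ accounts for the pairs of distinct hubs.

On $\Omega_1$ we have $|\beta_{ih}|\le2k/d$, so $Dm_i\beta_{ih}^2\le4D^2k^2/d^2\le4$. Therefore

$$S_1\le4\sum_\Omega\beta_{ij}^2\le\frac{16k}{d^2}\sum_iDm_i\le32\Lambda.$$

For $S_2$, use $24r^2\|z_i\|^2/d\le r^4/2+288\|z_i\|^4/d^2$ and $\|z_i\|^4\le2+2r_{ii}^2$. These give

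$$S_2\le\frac{\Phi_1}2+\frac{576kD}{d^2}\sum_{i\notin H}m_i(1+r_{ii}^2)\le\frac{\Phi_1}2+1152\Lambda+576d^{-1/3}\Phi_0.$$

For $S_3$, use $\|z_i\|^2\le2+r_{ii}^2$ to get $S_3\le16\Lambda+4d^{-1/3}\Phi_0$. Once $580d^{-1/3}\le1/2$, the three estimates imply $\Phi\le2400\Lambda$.

*Step 2.* The new residuals are $r'_{ij}=r_{ij}+\langle w_i,w_j\rangle$. They vanish on $\Omega_1$. On a pair from a hub to a non-hub, $r'_{ij}$ is either $0$ or $r_{ij}$. Between distinct hubs the residual is unchanged, and $r'_{hh}=r_{hh}+\eta$ for $h\in H$.

For pairs of non-hubs we use two facts. By Cauchy–Schwarz and $k/\eta^2=D$,

$$\sum_{i\notin H}m_i\|w_i\|^4\le\Phi_1.$$

Also, for any reals $a_i$,

$$\sum_\Omega a_ia_j\le\sum_im_ia_i^2. \tag{7}$$

Apply (7) with $a_i=\|w_i\|^2$ outside $H$ and $a_i=0$ on $H$. This gives

$$\sum_\Omega (r'_{ij})^2\le2\Phi_0+2\Phi_1+2\eta^2|H|\le2\Phi+4\Lambda.$$

*Step 3.* By (6) and (7), the projection increases the expected objective by at most

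$$\frac2d\sum_im_i\|w_i\|^4\le\frac2d\big(\Phi_1+2nk\eta^2\big)\lesssim\Lambda.$$

Some choice of $A$ therefore gives $f\lesssim\Lambda$. ∎

**Proof of Proposition 4.** Identify each $y_i$ with its label set. For every label set $T$, including the empty set, arrange the points whose labels contain $T$ in a cycle. For each $T\subseteq y_i$, declare the first $k$ points of that cycle, starting at $i$, to be *candidates* of $i$. Take the whole cycle if it is shorter. Let $\mathcal N_i$ consist of $k$ candidates with the largest inner products with $y_i$, including $i$ itself.

If $j$ is not a candidate of $i$, then $T=y_i\cap y_j$ supplied $k$ candidates with inner product at least $|T|=G_{ij}$. So these lists form a $k$-NN graph. Each $T\subseteq y_j$ makes $j$ a candidate of at most $k$ points, which bounds its in-degree by $2^sk$. ∎

## Appendix B: Worst-case Data Sets

The proof of Theorem 5 has three steps.

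1. **Step 1** (Concentration of copies): copies tied along an expander stay close to their mean in fourth moment.
2. **Step 2** (Rank obstruction): a pattern built from such copies has large error in $\mathbb R^d$.
3. **Step 3** (Realization): this pattern can be simulated inside a $k$-NN graph of sparse label vectors.

### B.1 Concentration of copies

We use the standard existence of expanders [19] in the following form. There is an absolute constant $\kappa$ such that every finite set $V$ carries a graph $(V,E)$ of maximum degree at most 4 with

$$\sum_{v}\|x_v-\bar x\|^2\le\kappa\sum_{vv'\in E}\|x_v-x_{v'}\|^2 \tag{8}$$

for all Euclidean vectors $x_v$ with mean $\bar x$. One may take a cubic expander for large even sizes, attach a pendant vertex for large odd sizes, and take a path for small sizes.

Let $\|X\|_4=\|X^\top X\|_F^{1/2}$ be the Schatten 4-norm. It satisfies $\|X^\top X'\|_F\le\|X\|_4\|X'\|_4$. The next lemma is a matrix version of Matoušek's extrapolation argument [18].

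**Lemma 8.** *If matrices $X_v$, $v\in V$, have sum zero, then*
$$\sum_v\|X_v\|_4^4\le40\kappa^2\sum_{vv'\in E}\|X_v-X_{v'}\|_4^4.$$

*Proof.* Call the two sums $S$ and $T$. Put $Q_v=X_v^\top X_v$, let $\bar Q$ be their mean, and write $\nabla_e=X_v-X_{v'}$ for $e=vv'$. Then

$$S=|V|\,\|\bar Q\|_F^2+\sum_v\|Q_v-\bar Q\|_F^2.$$

Applying (8) to $X_va$ for every vector $a$ gives $0\preceq|V|\bar Q\preceq\kappa\sum_e\nabla_e^\top\nabla_e$. The Frobenius norm is monotone on positive semidefinite matrices and $|E|\le2|V|$. So the first term is at most $2\kappa^2T$.

Next, $Q_v-Q_{v'}=\nabla_e^\top X_v+X_{v'}^\top\nabla_e$. By (8) and Cauchy–Schwarz, the second term is at most

$$2\kappa\sum_{e=vv'}\|\nabla_e\|_4^2\big(\|X_v\|_4^2+\|X_{v'}\|_4^2\big)\le6\kappa\sqrt{ST}.$$

Solving $S\le2\kappa^2T+6\kappa\sqrt{ST}$ proves the lemma. ∎

### B.2 Rank obstruction

Fix positive integers $p,q$ with $pq\le d$. Let $N$ be a multiple of $pq$ with $4d\le N\le5d$. Divide $N$ *base labels* into *blocks* of $q$ labels, and divide the blocks into *groups* of $p$ blocks. Write $[\alpha]$ for the group containing block $\alpha$. A *slot* is a block or a group. Blocks and groups count as different slots even when $p=1$.

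The vertices are the triples $v=(a,\sigma,\ell)$, where $a=a(v)$ is a base label, $\sigma$ is a slot and $\ell\in[q]$. Each base label has the same number $\nu\in[N,2N]$ of vertices. Every vertex lies in two *bundles* of size $q$:

- the *frame* $(\alpha,\sigma,\ell)$, obtained by letting $a$ range over its block $\alpha$;
- the *stack* $(a,\sigma)$, obtained by letting $\ell$ range over $[q]$.

A frame whose slot is a group is a *hub frame*. We place the following arcs between bundles.

- **(i)** Every bundle has a loop.
- **(ii)** For each block $\alpha$, the frames $(\alpha,\cdot,\cdot)$ are joined by an expander as in (8). For each base label $a$, so are the stacks $(a,\cdot)$. Each edge gives arcs in both directions.
- **(iii)** For all blocks $\alpha,\beta$ and all $\ell$, the frame $(\alpha,\beta,\ell)$ has arcs to $(\beta,\alpha,\ell)$ and to $(\beta,[\alpha],\ell)$.

Let $\Omega^*$ be the union of the sets $S\times S'$ over all arcs $S\to S'$. A frame has at most 7 outgoing arcs and a stack at most 5. The number of incoming arcs is at most 5 for a stack, $5+p$ for a hub frame, and 6 for any other frame. So $\Omega^*$ has at most $12q$ pairs in each row and at most $(10+p)q$ in each column.

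The target vector of $v$ is $e_{a(v)}$. Given vectors $x_v\in\mathbb R^d$, define

$$\rho(v,v')=\langle x_v,x_{v'}\rangle-\mathbf 1[a(v)=a(v')],\qquad F=\sum_{\Omega^*}\rho(v,v')^2.$$

Let $\bar\rho(S,S')$ be the mean of $\rho$ over $S\times S'$. Let $F'$ be the sum of $\bar\rho(S,S')^2$ over all arcs between stacks. By Jensen's inequality, $F'\le F/q^2$.

**Lemma 9.** *For all vectors $x_v\in\mathbb R^d$,*
$$d\lesssim\frac{\sqrt p}{q}\,F+\frac d{\sqrt{pq}}\sqrt{F'}.$$

*Proof.* If $F>N^2$, the first term suffices. So assume that $F\le N^2$.

Let $\mu_a$ be the mean of $x_v$ over the vertices with base label $a$. Let $U$ be the $d\times N$ matrix with columns $\mu_a$, and write $U_\alpha$ and $U_B$ for its columns in a block $\alpha$ or a group $B$. By Jensen and Cauchy–Schwarz,

$$\|U\|_F^2\le N+\frac1\nu\sum_v\rho(v,v)\le N+\sqrt F\le2N. \tag{9}$$

*Deviations from the means.* Write the $d\times q$ matrix of vectors in a frame as $X_{\alpha\sigma\ell}=U_\alpha+W_{\alpha\sigma\ell}$. If frames with matrices $X,X'$ are adjacent in an expander, then

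$$(X-X')^\top(X-X')=(X^\top X-I)+(X'^\top X'-I)-(X^\top X'-I)-(X'^\top X-I).$$

Each bracket on the right is the residual matrix of an arc. Over all expander edges, each arc is used at most four times. Lemma 8 therefore gives

$$\sum_{\alpha,\sigma,\ell}\|W_{\alpha\sigma\ell}\|_4^4\lesssim F. \tag{10}$$

Write the mean vector of the stack $(a,\sigma)$ as $\mu_a+\bar w_{a\sigma}$. The squared distance between the means of adjacent stacks $S,S'$ is $\bar\rho(S,S)+\bar\rho(S',S')-2\bar\rho(S,S')$. Lemma 8 for single columns gives

$$\sum_{a,\sigma}\|\bar w_{a\sigma}\|^4\lesssim F'. \tag{11}$$

*Cancellation.* Fix $\ell$ and omit it from the notation. For all blocks $\alpha,\beta$, expanding the products gives

$$\begin{aligned}
&X_{\alpha\beta}^\top X_{\beta[\alpha]}+X_{\alpha[\beta]}^\top X_{\beta\alpha}-X_{\alpha\beta}^\top X_{\beta\alpha}\\
&\quad=U_\alpha^\top U_\beta+U_\alpha^\top W_{\beta[\alpha]}+W_{\alpha[\beta]}^\top U_\beta\\
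&\qquad+W_{\alpha\beta}^\top W_{\beta[\alpha]}+W_{\alpha[\beta]}^\top W_{\beta\alpha}-W_{\alpha\beta}^\top W_{\beta\alpha}.
\end{aligned}$$

The terms linear in $W$ involve only hub frames. By (iii), the left side equals $\mathbf 1[\alpha=\beta]\,I$ plus a signed sum of three residual matrices of arcs, one of them transposed.

Let $J_\ell$ be the $N\times N$ matrix whose $(\alpha,\beta)$ block is $U_\alpha^\top W_{\beta[\alpha]\ell}$. Summing squares over $\alpha,\beta,\ell$ gives

$$\sum_\ell\|U^\top U+J_\ell+J_\ell^\top-I\|_F^2\lesssim F+\sum_{\alpha,\beta,\ell}\|W_{\alpha\beta\ell}\|_4^2\Big(\|W_{\beta\alpha\ell}\|_4^2+\|W_{\beta[\alpha]\ell}\|_4^2\Big).$$

Each hub frame occurs $p$ times in the last sum. By Cauchy–Schwarz and (10), the right side is $\lesssim\sqrt p\,F$. The average $J=q^{-1}\sum_\ell J_\ell$ thus satisfies

$$\|U^\top U+J+J^\top-I\|_F^2\lesssim\sqrt p\,F/q. \tag{12}$$

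*Removing the linear terms.* For each group $B$, let $\Pi_B$ be the orthogonal projector onto the eigenspaces of $U_B^\top U_B$ with eigenvalue at most 4. Let $\Pi$ be the block diagonal matrix formed from the $\Pi_B$. By (9), at most $N/2$ eigenvalues are discarded in total. Hence $\operatorname{rank}\Pi\ge N/2\ge2d$.

The rows of $J$ in group $B$ form the matrix $U_B^\top[\bar w_{1B},\dots,\bar w_{NB}]$, and $\|\Pi_BU_B^\top\|\le2$. There are $N^2/(pq)$ pairs $(a,B)$. By Cauchy–Schwarz and (11),

$$\|\Pi J\|_F^2\le4\sum_{a,B}\|\bar w_{aB}\|^2\lesssim\frac d{\sqrt{pq}}\sqrt{F'}. \tag{13}$$

Finally, $\Pi U^\top U\Pi$ has rank at most $d$. By the Eckart–Young theorem,

$$\sqrt d\le\|\Pi U^\top U\Pi-\Pi\|_F\le\|U^\top U+J+J^\top-I\|_F+2\|\Pi J\|_F.$$

Substituting (12) and (13) proves the lemma. ∎

Since $F'\le F/q^2$, we obtain the following bound.

**Corollary 10.** *For all vectors $x_v\in\mathbb R^d$, we have $F\gtrsim\min\{dq/\sqrt p,\ pq^3\}$.*

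### B.3 Realization

Give every bundle a new label, called its *address*. Let $P(v)$ be the set of addresses of the bundles that receive an arc from the frame or the stack of $v$. Then $|P(v)|\le12$. For each vertex $v$, create two data points: $v^-$ with label set $P(v)$, and $v^+$ with label set $P(v)\cup\{a(v)\}$. There are $n\in[2N^2,4N^2]$ points, and

$$y_{v^+}-y_{v^-}=e_{a(v)}. \tag{14}$$

For each $(v,v')\in\Omega^*$, call the four ordered pairs $(v^\pm,v'^\pm)$ *required*.

**Lemma 11.** *If $192q\le k\le n$, then some $k$-NN graph of these points contains all required pairs and has in-degree at most $(2^{13}+p)k$.*

*Proof.* The two points of a required pair share the address of the bundle at the head of the arc, because that bundle has a loop.

Next we count the points that share at least two labels with a given point $v^\pm$. Call an address in $P(v')$ *far* if it comes from an arc of type (iii) into a hub frame, and *near* otherwise. A vertex has at most one far address, and each address is near for at most $6q$ vertices.

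At most $72q$ vertices $v'$ have a near address in $P(v)$. For any other vertex $v'$ that shares two labels with $v^\pm$, those labels must be its far address and its base label. These two labels determine $v'$, so there are at most 12 such vertices. In total, at most $168q$ points share two or more labels with $v^\pm$.

For a point $i$, let $S_i$ consist of the points $j$ such that $G_{ij}\ge2$ or $(i,j)$ is required. Then $i\in S_i$ and $|S_i|\le168q+24q\le k$. Each point belongs to at most $168q+2(10+p)q\le pk$ of these sets. Moreover, $G_{ij}\ge1$ for $j\in S_i$ and $G_{ij}\le1$ for $j\notin S_i$.

Let $\mathcal N_i^0$ be the lists given by Proposition 4. Extend $S_i$ to size $k$ by adding points of $\mathcal N_i^0\setminus S_i$ in decreasing order of inner product. If no point of inner product zero is added, the result is a valid neighbour list. If one is added, then $\mathcal N_i^0$ contains every point of positive inner product, and all of those were included first. The list is again valid. The added points raise each in-degree by at most $2^{13}k$. ∎

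**Proof of Theorem 5.** Suppose first that $k\ge2d$. Take $n=k$ points with one label each, spread as evenly as possible over $2d$ labels, and let $\Omega=[n]^2$. The matrix $G$ has $2d$ eigenvalues of size at least $k/(4d)$. By Eckart–Young, $\operatorname{err}_d\ge1/(16d)$, which proves both claims.

Now suppose that $k<2d$. Choose

$$q=\lfloor k/192\rfloor,\qquad p=\max\Big\{1,\Big\lfloor\min\big\{(d/q^2)^{2/3},\ \Delta/(2k)\big\}\Big\rfloor\Big\}.$$

Then $pq\le d$, $k\le n$ and $(2^{13}+p)k\le\Delta$. Let $\Omega$ be the graph from Lemma 11.

Given an embedding $Z$, put $x_v=z_{v^+}-z_{v^-}$. By (14), each $\rho(v,v')$ on $\Omega^*$ is a signed sum of the residuals of its four required pairs. Hence $F\le4f(Z)$. Since $nk\lesssim d^2q$ and $\|y_i\|^2\le13$, Corollary 10 gives

$$\operatorname{err}_d\gtrsim\min\Big\{\frac1{d\sqrt p},\ \frac{pq^2}{d^2}\Big\}.$$

If $q^2>d$, then $p=1$ and the minimum is $1/d$. Otherwise $p\le(d/q^2)^{2/3}$, so the minimum is

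$$\frac{pq^2}{d^2}\gtrsim\min\Big\{\frac{k^{2/3}}{d^{4/3}},\ \frac{k\Delta}{d^2}\Big\}.$$

For a linear embedding $Z=AY$, we have $x_v=Ae_{a(v)}$. The arcs of type (iii) test each ordered pair of base labels at least $q$ times. Eckart–Young gives $F\ge q(N-d)\ge3qd$, so $f(Z)/(nk)\gtrsim1/d$. ∎

**Remark 12** (Removing the dependence on ties). When $k\ge2d$, the graph above is complete and involves no choice. When $k<2d$, replace every label by $T\ge3$ copies. For each unordered pair of distinct points, add two new shared labels if the pair is required in both directions, and one if it is required in one direction.

A pair that is required in only one direction goes from a point outside the hub frames to a point in a hub frame. Set $\theta_i=T+2$ if $i$ comes from a hub frame, and $\theta_i=T+1$ otherwise. Every required pair $(i,j)$ now has inner product at least $\theta_i$, and only points of $S_i$ reach this value. Since $|S_i|\le k$, every $k$-NN graph contains all required pairs.

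As $T\to\infty$, the new Gram matrix divided by $T$ converges to the old one. The proof of Theorem 5 uses only the required pairs. So for large $T$, the lower bound with $\Delta=\infty$ holds for every $k$-NN graph of the new data.

**Proof of Theorem 6.** Put $p=1$ and $q=\lfloor m/23\rfloor$. For any $d\ge q$, the pattern $\Omega^*$ has degrees at most $23q\le m$. Let $G_0$ be the Gram matrix of its target vectors, and set $G=(1-\delta)G_0+\delta I$.

Suppose that $f(Z)=0$ for some $Z$ of dimension $d$, and put $x_v=z_v/\sqrt{1-\delta}$. On $\Omega^*$, the residual $\rho$ vanishes off the diagonal and equals $\delta/(1-\delta)\le2\delta$ on it. Hence $F\lesssim d^2\delta^2$ and $F'\lesssim d^2\delta^2/q^3$. Lemma 9 and $\delta\le1/q$ give

$$d\lesssim\frac{d^2\delta^2}{q}+\frac{d^2\delta}{q^2}\le\frac{2d^2\delta}{q^2}.$$

Thus $d\ge cq^2/\delta$ for an absolute constant $c>0$.

Now take $d=\lfloor cq^2/(2\delta)\rfloor$. If $d\ge q$, the instance just described has no exact embedding of dimension $d$. If $d<q$, neither does $G=I_m$ with the complete pattern. In both cases the required dimension exceeds $cq^2/(2\delta)\gtrsim m^2/\delta$. ∎
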